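\documentclass[a4paper,11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ex}{E}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\Large\MakeUppercase{How much of a time series must be read? Optimal subsampling for spectra and signal-to-noise ratios}}
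\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} Monte Carlo subsampling estimates a signal-to-noise ratio (SNR) from a small part of a long record. We ask what can be learned from $N$ entries of a record of length $n$ when these may be placed anywhere and chosen sequentially. The answer is that they are worth about as much as $N$ independent draws from the spectrum. In one direction, a single random design recovers the amplitude of every frequency band of every bounded record within $N^{-1/2}$, up to logarithmic factors, with no stochastic assumption. In the other, no adaptive scheme extracts from a Gaussian series with spectral density $f\ge\kappa$ more Fisher information than is carried by a Poisson sample with intensity $Nf/\kappa$. We deduce that the design is nearly optimal band by band, and that it estimates whole spectra at the rates of density estimation. For long-memory noise we obtain results with no logarithmic loss: the minimax rate for the memory parameter, which is polynomially faster than the classical rate for consecutive observations, and the exact order, a power of $\log n$, of the number of entries needed to estimate the distribution of the full-record SNR statistic.
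\end{quote}

\section{Introduction}\label{sec:intro}

Consider a record
\begin{equation}\label{eq:model}
Y_t=s(t/n)+\eps_t,\qquad t=1,\dots,n,
\end{equation}
where $s$ is a smooth signal and $\{\eps_t\}$ is a stationary noise with variance $\sigma^2$. Its signal-to-noise ratio in decibels is
\[
\SNR=10\log_{10}(P_s/\sigma^2),\qquad P_s=\int_0^1s^2(x)\,dx .
\]
In audio and electrophysiology $n$ is very large and the noise often has long memory. \citet{GC} proposed to study SNR statistics on a few randomly placed blocks of consecutive observations, so that no computation involves the whole record, and they aimed at the weakest possible assumptions on the noise. This differs from classical subsampling \citep{PR,BT}, where blocks calibrate a statistic computed from all the data. It raises a question that consistency theorems do not answer. \emph{If only $N$ of the $n$ values may be read, which should they be, and how much can be learned from them?}

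An SNR statistic compares the power in two parts of the spectrum, so we pose the question for the power in an arbitrary frequency band. Imagine that we could draw $N$ independent frequencies from the normalized spectrum. The count in a band would be binomial. The square root of the power in the band, which we call its amplitude, would then be known within about $N^{-1/2}$, however narrow or weak the band is. Our main result is that $N$ well placed entries of the record achieve this accuracy, and that no choice of entries does better.

\begin{enumerate}
\item[(i)] One random design, fixed before any value is seen, estimates the amplitudes of all bands of any record bounded by $A$ within $CA\log^3(n/\delta)/\sqrt N$, with probability $1-\delta$ (Theorem~\ref{th:design}). The record may be nonlinear, nonstationary or deterministic.
\item[(ii)] For a Gaussian series with spectral density $f\ge\kappa$, every sequential rule for choosing $N$ entries has Fisher information at most
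\begin{equation}\label{eq:intro}
\frac N\kappa\int\frac{\dot f^2}{f},
\end{equation}
where $\dot f$ is the derivative of $f$ with respect to the parameter (Theorem~\ref{th:info}). This is exactly the information in a Poisson sample of frequencies with intensity $Nf/\kappa$.
\end{enumerate}

For $N$ consecutive observations the information is given asymptotically by Whittle's formula $\frac N2\int\dot f^2/f^2$, and the natural scale for the spectrum is $\log f$ \citep{GNZ}. With a free choice of entries the natural scale becomes $\sqrt f$. The gain is largest at spectral peaks, and hence under long memory. Theorems~\ref{th:band} and~\ref{th:oracle} show that our design is nearly optimal for each band and gives the rates of density estimation for whole spectra. Suppose next that the noise spectrum behaves like $|\lambda|^{\gamma-1}$ with relative error $O(|\lambda|^\alpha)$. We show that the minimax rate for $\gamma$ is
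\[
N^{-\alpha/(2\alpha+\gamma)}+n^{-\alpha/(2\alpha+1)}
\]
(Theorem~\ref{th:memory}), whereas consecutive observations cannot beat $N^{-\alpha/(2\alpha+1)}$ \citep{GRS}. Finally, the distribution of the full-record SNR statistic can be estimated consistently, uniformly over a range of $\gamma$ with upper end $\gamma_+<1$, if and only if $N/(\log n)^{2+\gamma_+/\alpha}\to\infty$ (Theorem~\ref{th:law}).

Several lines of work are related. \citet{Kaiser} saw that thinning a galaxy survey helps to measure large-scale power at a fixed cost, and optimized the thinning rate. \citet{Ng} obtained a bound of the same shape as ours for a quantum probe coupled to a Gaussian process, with a stationary probe and in a long-time approximation. Neither treats observation times that depend on the data. Lower bounds for adaptive access to the entries of independent Gaussian vectors were given by \citet{CLS}, for detecting an equicorrelated set, and by \citet{ELMM}, for estimating a Toeplitz covariance in operator norm. Sparse Fourier algorithms \citep{GGIMS,CKSZ} also estimate the energy of filtered signals from random samples, with guarantees that concern the largest coefficients or blocks of coefficients. We know of no earlier form of (i), nor of (ii) for adaptive schemes. Borrowed techniques are credited where they are used.

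Section~\ref{sec:setup} fixes the framework and Section~\ref{sec:procedure} presents the design. Section~\ref{sec:optimal} contains the information inequality and its consequences for spectra. Section~\ref{sec:snr} returns to model \eqref{eq:model}, and Section~\ref{sec:conclusions} states the limits of the results. The proofs are in the Appendix.

\section{Setup and assumptions}\label{sec:setup}

Frequencies lie on the circle $\T=\R/\Z$, and $|\lambda|\le1/2$ is the distance to $0$. Integrals without limits are over $\T$. Put $e_t(\lambda)=e^{2\pi it\lambda}$ and $D_n=\sum_{t=1}^ne_t$. A \emph{band} is an arc of $\T$, with or without its endpoints. The complement of a band is a band. Throughout, $n\ge2$ and $0<\delta\le1/2$. The letters $C,c$ denote positive constants, which are absolute in Sections~\ref{sec:procedure} and~\ref{sec:optimal}.

For a record $y\in\R^n$, indexed by $\Z_n$, define
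\[
\hat y_k=\frac1n\sum_{t=1}^ny_te_t(-k/n),\qquad
\mu_y(I)=\sum_{k/n\in I}|\hat y_k|^2,\qquad a_y(I)=\sqrt{\mu_y(I)} .
\]
Thus $\mu_y(I)$ is the mean square of the filtered record $(\Pi_Iy)_t=\sum_{k/n\in I}\hat y_ke_t(k/n)$. If $\Pi_Iy$ is taken as the signal and the residual as the noise, the SNR statistic is
\begin{equation}\label{eq:stat}
\SNR_n(I)=20\log_{10}\{a_y(I)/a_y(I^c)\}.
\end{equation}
A real stationary series $\{\eps_t\}$ has spectral density $f$ if $\cov(\eps_s,\eps_t)=\int e_{s-t}f$. We write $\mu_f(I)=\int_If$ and $a_f(I)=\sqrt{\mu_f(I)}$. The Hellinger distance is defined by $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and in the same way for probability laws.

A \emph{reading scheme with budget} $N\le n$ selects distinct times $t_1,\dots,t_N$ in $\{1,\dots,n\}$. Each $t_j$ is a measurable function of $Y_{t_1},\dots,Y_{t_{j-1}}$ and of a random seed independent of the record. The \emph{transcript} consists of the seed and the values read. A procedure that stops early or reads an entry twice is a function of such a transcript. We use two separate sets of conditions.

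\begin{assumption}\label{A:bounded}
The record is a fixed vector $y$ with $\max_t|y_t|\le A$, and $A$ is known.
\end{assumption}

\begin{assumption}\label{A:gauss}
The record comes from a centered stationary Gaussian series whose spectral density satisfies $f\ge\kappa>0$.
\end{assumption}

Every digitized record satisfies \ref{A:bounded}. Some such bound is needed, because one large unread entry could hold all the power. In \ref{A:gauss} the floor $\kappa$ represents a white component, such as sensor noise. The density $f$ need not be smooth or bounded, so short memory, long memory and sharp resonances are all allowed. Under \ref{A:gauss} we write $Q_f$ for the law of the transcript.

\section{The harmonic subsampling procedure}\label{sec:procedure}

A block of $b$ consecutive observations has frequency resolution $1/b$. Algorithm~\ref{algo} replaces blocks by sparse clusters that cover all time scales. For $u\in\Z_n$ let $|u|$ be the cyclic distance to $0$, and put
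\[
q(u)=\frac1{\Lambda\max(1,2|u|)},\qquad
\chi_I(u)=\frac1n\sum_{k/n\in I}e_u(k/n),
\]
where $\Lambda\le2+\log n$ makes $q$ a probability distribution. The algorithm uses many small clusters and a few large ones, and spends the same budget on each size.

\begin{algorithm}[ht]
\caption{harmonic subsampling}\label{algo}
\DontPrintSemicolon
\Input{a bound $A$, an integer $J\ge1$, an odd integer $R$}
\Output{an estimate $\hat a(I)$ for every band $I$}
\BlankLine
\For{each repetition $r=1,\dots,R$ and each level $j=1,\dots,J$}{
Draw $2^{J-j}$ independent clusters. A cluster has a center $T$, uniform on $\Z_n$, and independent offsets $U_1,\dots,U_{2^j}$ with law $q$. Read the values $y_{T-U_l}$.\;
}
\BlankLine
Given a band $I$, and with $\tau_j=(8J2^{-j})^{1/2}$:\;
(a) In each cluster of level $j$ put $X_l=\chi_I(U_l)y_{T-U_l}/\{A\Lambda q(U_l)\}$. Let $Z_j$ be the mean of the $X_l$, let $Z_{j-1}$ be the mean of the first half of them, and compute
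$\Delta=(|Z_j|-\tau_j)_+^2-(|Z_{j-1}|-\tau_{j-1})_+^2$.\;
(b) In repetition $r$, average $\Delta$ within each level, and let $E_r$ be the sum of the $J$ averages.\;
(c) Return $\hat a(I)=A\Lambda\cdot\operatorname{median}_r\sqrt{(E_r)_+}$.\;
\end{algorithm}

The algorithm reads at most $RJ2^J$ entries. Since $\chi_I$ is a geometric sum, computing $\hat a(I)$ for one band takes a number of operations of the same order.

\begin{theorem}\label{th:design}
Assume \ref{A:bounded} and let $R\ge8\log(n^2/\delta)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:design}
\sup_I|\hat a(I)-a_y(I)|\le\eta:=64A\Lambda J2^{-J/2},
\end{equation}
where the supremum is over all bands.
\end{theorem}

From now on $R$ is the smallest admissible odd integer. Given a budget $2R\le N\le n$, we take the largest $J$ with $RJ2^J\le N$. Then
\begin{equation}\label{eq:eta}
\eta\le CA\log^3(n/\delta)/\sqrt N .
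\end{equation}
The next statement is immediate from \eqref{eq:design}. It holds for all bands at once, so the smoothing bandwidth may be chosen after looking at the data.

\begin{corollary}\label{cor:interval}
Under \ref{A:bounded}, with probability at least $1-\delta$, every band for which \eqref{eq:stat} is defined satisfies
\[
20\log_{10}\frac{(\hat a(I)-\eta)_+}{\hat a(I^c)+\eta}\le\SNR_n(I)\le20\log_{10}\frac{\hat a(I)+\eta}{(\hat a(I^c)-\eta)_+}.
\]
\end{corollary}

\begin{remark}
The strength of \eqref{eq:design} lies in the square root. A band of power $\mu$ is measured to a fixed precision in decibels from about $A^2/\mu$ entries, up to logarithms. Averaging products of random pairs of entries gives an additive error of order $A^2/\sqrt N$ for the power, which leads to $A^4/\mu^2$ entries. The difference matters when the SNR is low. The telescoping sum in step (b) is multilevel Monte Carlo \citep{Giles}, and equal spending on all levels is Levin's work investment strategy \citep[Section 8.2.4]{Goldreich}. The law $q$ is chosen to dominate all the filters $\chi_I$. The thresholds make the variance proportional to the power in the band, up to a negligible term.
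\end{remark}

\section{Optimal spectrum reconstruction}\label{sec:optimal}

Algorithm~\ref{algo} does not react to the values it reads. An adaptive scheme could, for instance, look for a stretch where a slow component is unusually strong and concentrate there. The next theorem limits all such strategies. For $f\ge\kappa$ define
\[
\Omega_f(\lambda)=\min\Big\{\frac N\kappa,\ \int\frac{|D_n(\lambda-u)|^2}{f(u)}\,du\Big\}.
\]
The second term is $n$ times a Fej\'er mean of $1/f$. It is close to $n/f(\lambda)$ where $f$ is regular.

\begin{theorem}\label{th:info}
Consider any reading scheme with budget $N$. Let the densities $f_\theta$, $\theta$ real, satisfy \ref{A:gauss}. Suppose that the covariances $\int e_tf_\theta$ are continuously differentiable with derivatives $\int e_t\dot f_\theta$, where $\dot f_\theta$ is real and even and $\int\dot f_\theta^2/f_\theta<\infty$. Then the Fisher information of the transcript satisfies
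\begin{equation}\label{eq:info}
\mathcal I(\theta)\le\int\frac{\dot f_\theta^2}{f_\theta}\,\Omega_{f_\theta}\le\frac N\kappa\int\frac{\dot f_\theta^2}{f_\theta}.
\end{equation}
Moreover, for any two spectral densities $f,g\ge\kappa$,
\begin{equation}\label{eq:hell}
H^2(Q_f,Q_g)\le\int(\sqrt f-\sqrt g)^2\,\Omega_{f\wedge g}\le\frac N\kappa H^2(f,g).
\end{equation}
\end{theorem}

\begin{remark}
Informally, the sample size available for learning $\log f$ near $\lambda$ is of order at most $\min\{Nf(\lambda)/\kappa,\,n\}$. For times fixed in advance, a bound of the form \eqref{eq:intro} can be obtained by driving two models with the same white noise, as in \citet{Ng}. That argument does not extend directly to adaptive schemes, which can select times at which the two coupled series differ most. Our proof instead applies Bessel's inequality to the terminal value of a martingale in $L^2(f)$. It loses no factor $\log n$, and this is essential for Theorem~\ref{th:law}.
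\end{remark}

We can now compare the algorithm with all its competitors. The spectrum of a finite record fluctuates around $f$. We measure this effect by
\[
\rho_f(I)=\sup_{\lambda\in I}\int\frac{f(u)}{1+n|u-\lambda|}\,du ,
\]
which is at most $C\|f\|_\infty\log(n)/n$.

\begin{theorem}\label{th:band}
Assume \ref{A:gauss}.
\begin{enumerate}
\item[(i)] Suppose $\int f\le1$, and run Algorithm~\ref{algo} with $A=\{2\log(2n/\delta)\}^{1/2}$. With probability at least $1-3\delta$, all bands satisfy
\[
|\hat a(I)-a_f(I)|\le\eta+C\sqrt{\rho_f(I)}\,\log(n/\delta).
\]
\item[(ii)] For every $f$ and every band $I$ of positive length there is a density $g$, obtained by rescaling $f$ on $I\cup(-I)$, with the following property. For every scheme with budget $N$, every estimator of the amplitude of $I$ has error at least
\[
\tfrac16\Big(\sup_{\lambda\in I}\Omega_f(\lambda)\Big)^{-1/2}\ge\tfrac16\sqrt{\kappa/N},
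\]
with probability at least $1/4$, under $f$ or under $g$.
\end{enumerate}
\end{theorem}

Fix $\kappa$. When $\rho_f(I)\le1/N$, so that the budget is the binding constraint, the two bounds agree up to logarithms for every spectrum and every band. They also agree beyond this range for regular spectra. For example, if $f\asymp|\lambda|^{\gamma-1}$ with $0<\gamma\le1$ and $I=[w,2w]$ with $1/n\le w\le1/4$, both are $N^{-1/2}+\{f(w)/n\}^{1/2}$ up to logarithms.

The same entries serve to estimate the whole spectrum. Let $\mathcal G$ be a class of nonnegative functions on $\T$ with integrals at most one. We say that $\mathcal G$ has \emph{crossing number} $\nu\ge1$ if $\{g'<zg\}$ is a union of at most $\nu$ bands for all $g,g'\in\mathcal G$ and $z\in(0,1)$. For two functions $a,a'$ of a band, let
\[
d(a,a')=\sup\Big\{\sum_l\big(a(I_l)-a'(I_l)\big)^2\Big\}^{1/2},
\]
with the supremum over families of at most $4\nu J$ disjoint bands. Let $\hat g\in\mathcal G$ minimize $d(\hat a,a_g)$ up to an additive error $\eta$.

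\begin{theorem}\label{th:oracle}
In the setting of Theorem~\ref{th:band}(i), with probability at least $1-3\delta$,
\[
H(\hat g,f)\le5\inf_{g\in\mathcal G}H(g,f)+C\sqrt{\nu J}\,\Big\{\eta+\sqrt{\rho_f(\T)}\,\log(n/\delta)\Big\}.
\]
\end{theorem}

\begin{remark}
When $\rho_f(\T)\le1/N$ the last term is $\sqrt{\nu/N}$ up to logarithms, as in density estimation from $N$ independent draws \citep{BBS}. Conversely, Le Cam's two-point method and Assouad's lemma use only pairwise Hellinger distances between the laws of the data \citep[Chapter 2]{Tsybakov}. By \eqref{eq:hell}, lower bounds obtained in this way for even densities bounded below hold for all reading schemes.

Two examples show the scope of the upper bound. ARMA spectra with $p\ge1$ autoregressive and moving average coefficients in total have crossing number $p$, because $g'-zg$ has the sign of a trigonometric polynomial of degree at most $p$. They are therefore estimated at rate $\sqrt{p/N}$. A spectrum that decreases in $|\lambda|$ lies within Hellinger distance $\nu^{-1}\log(\|f\|_\infty/\kappa)$ of an even step function with $\nu$ levels, as one sees by rounding down $\log f$. This gives the rate $N^{-1/3}$ of monotone density estimation. Both rates hold up to logarithms whenever $\|f\|_\infty\le n/N$, even if the correlation time far exceeds $N$.

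Minimum distance estimation over unions of intervals is used by \citet{CDSS} for total variation loss. The dyadic quantization of a likelihood ratio in our proof follows \citet{PJL}, and square roots of interval counts are used in a related way by \citet{CV}.
\end{remark}

\begin{remark}\label{rem:RS}
Some restriction on the shape of the spectrum, such as the crossing number, is necessary. For $m$ a power of two, let $p=\sum_{t=1}^m\pm e_t$ be a Rudin--Shapiro polynomial, so that $|p|\le\sqrt{2m}$, and put $g=1+\operatorname{Re}p/(2\sqrt m)$. Then $1/4\le g\le2$ and $\int(g-1)^2=1/8$. A bounded number of independent draws therefore distinguishes $g$ from the flat spectrum. But the covariance matrix of any $N\le\sqrt m$ entries is within $N/(4\sqrt m)$ of the identity in operator norm. By formula \eqref{eq:density} below, the log-likelihood ratio at a transcript $x$ is at most $CN(N+|x|^2)/\sqrt m$ in absolute value. The Kullback--Leibler divergence is then at most $CN^2/\sqrt m$, so every scheme needs at least $cm^{1/4}$ entries.
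\end{remark}

\section{Monte Carlo approximation of the SNR distribution}\label{sec:snr}

We return to model \eqref{eq:model}, where the logarithmic gaps can be closed. Fix $B\ge3$, $\alpha\ge1/3$ and $0<\gamma_-<\gamma_+\le1$.

\begin{assumption}\label{A:signal}
The signal satisfies $|s|\le B$ and $P_s\ge1/B$, and has Lipschitz constant at most $B$.
\end{assumption}

\begin{assumption}\label{A:noise}
The noise is $\eps_t=\sum_{j\in\Z}\psi_j\zeta_{t-j}$, where $\sum\psi_j^2<\infty$ and the $\zeta_t$ are i.i.d.\ with mean $0$, variance $1$ and $\ex\zeta_t^4\le B$. For some $\gamma\in[\gamma_-,\gamma_+]$ and $c_f\in[1/B,B]$, its spectral density satisfies
\[
\Big|\frac{f(\lambda)}{c_f|\lambda|^{\gamma-1}}-1\Big|\le B|\lambda|^\alpha,\qquad 0<|\lambda|\le1/2 .
\]
\end{assumption}

Let $\mathcal P$ be the class of models satisfying \ref{A:signal} and \ref{A:noise}. Here $\gamma=1$ is short memory and $\gamma<1$ is long memory. ARFIMA noise with fractional order $d$ has $\gamma=1-2d$ and $\alpha=2$. The condition $\alpha\ge1/3$ only serves to make the signal negligible when $\gamma$ is estimated. In this section and its proofs, constants may depend on $B,\alpha,\gamma_-,\gamma_+$.

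Fix a nonzero $C^\infty$ function $\phi$ supported in $(0,1)$, with $|\phi|\le1$ and $\phi(1-x)=-\phi(x)$. For a square integrable function $v$ on $[0,1]$ put
\[
\tilde v(u)=\int_0^1v(x)e^{2\pi iux}dx,\qquad
\Psi_\gamma(v)=\int_\R|\tilde v(u)|^2|u|^{\gamma-1}du .
\]
Take $K$ adjacent blocks of length $L$. In block $k$, let $U_k$ be the mean of $\phi(t/L)Y_{(k-1)L+t}$ over $m$ independent uniform draws of $t$ from $\{1,\dots,L\}$. Let $U_k'$ be computed in the same way from $m$ further draws, and set
\[
T(L,K,m)=\frac1K\sum_{k=1}^KU_kU_k' .
\]
Given a guess $\bar\gamma>0$ for $\gamma$, choose
\begin{equation}\label{eq:tuning}
L=\Big\lfloor\tfrac1{200}\min\big(N^{1/(2\alpha+\bar\gamma)},n^{1/(2\alpha+1)}\big)\Big\rfloor,\qquad
K=\lceil L^{2\alpha}\rceil,\qquad m=\lceil L^{\bar\gamma}\rceil,
\end{equation}
and compute
\[
\hat\gamma=\log_2\frac{T(L,K,m)}{T(2L,K,m)},\qquad
\hat c=\frac{L^{\hat\gamma}\,T(L,K,m)}{\Psi_{\hat\gamma}(\phi)} .
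\]
Here $\hat\gamma$ is projected on $[\gamma_-,\gamma_+]$, and is set to $\gamma_+$ if the logarithm is undefined. The \emph{two-stage scheme} does this twice. It first uses $\bar\gamma=1$. It then takes for $\bar\gamma$ the first estimate, rounded up to a multiple of $1/\log N$. Ratios of wavelet energies are a standard tool for estimating memory \citep{AV}. The saving comes from reading only about $L^\gamma$ of the $L$ entries of a block, which balances sampling noise against low-frequency power as in \citet{Kaiser}.

\begin{theorem}\label{th:memory}
Let $r(\gamma)=N^{-\alpha/(2\alpha+\gamma)}+n^{-\alpha/(2\alpha+1)}$, and let $N\to\infty$ with $n\ge N$.
\begin{enumerate}
\item[(i)] The two-stage scheme reads at most $N$ entries. Uniformly over $\mathcal P$, it gives $\hat\gamma-\gamma=O_p(r(\gamma))$ and $\hat c/c_f=1+o_p(1)$.
\item[(ii)] For all large $N$ and every $\gamma\in[\gamma_-,\gamma_+]$ there are two Gaussian models in $\mathcal P$, with exponents $\gamma$ and $\gamma+O(r(\gamma))$, with the following property. For every scheme with budget $N$, every estimator of the exponent has error at least $c\,r(\gamma)$, with probability at least $1/4$, under one of them.
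\end{enumerate}
\end{theorem}

The case $N=n$ gives the rate of \citet{GRS}. Under long memory this rate is already attained from $n^{(2\alpha+\gamma)/(2\alpha+1)}$ entries, and no smaller order suffices.

Now consider the statistic \eqref{eq:stat} computed from the whole record with the low-pass band
\[
I_n=[-b_n,b_n],\qquad b_n=1/(\sqrt n\log n),
\]
and let $G_n$ be the distribution function of $\SNR_n(I_n)-\SNR$. The bandwidth does not depend on $\gamma$. For $\gamma_+<1$, Lemma~\ref{lem:clt} shows that $G_n$ is asymptotically normal with mean zero and standard deviation
\begin{equation}\label{eq:omega}
\omega_n=\frac{20}{\log10}\,\frac{\{c_f\,n^{-\gamma}\,\Psi_\gamma(s)\}^{1/2}}{P_s}.
\end{equation}
Both the constant and the rate in \eqref{eq:omega} are unknown.

\begin{theorem}\label{th:law}
Let $\gamma_+<1$ and $N=N_n\le n$. There exist reading schemes with budget $N$ and estimators $\hat G_n$ such that $\sup_x|\hat G_n(x)-G_n(x)|\to0$ in probability, uniformly over $\mathcal P$, if and only if
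\begin{equation}\label{eq:threshold}
N/(\log n)^{2+\gamma_+/\alpha}\longrightarrow\infty .
\end{equation}
In that case one can take for $\hat G_n$ the law $N(0,\hat\omega_n^2)$, where $\hat\omega_n$ is a plug-in estimate of \eqref{eq:omega}.
\end{theorem}

Reproducing the value of the statistic costs more than learning its distribution, but it still requires only a vanishing fraction of the record.

\begin{corollary}\label{cor:ci}
Let $\gamma_+<1$ and fix a Gaussian model in $\mathcal P$. Run Algorithm~\ref{algo} with $\delta=1/n$, with $A$ a large enough multiple of $\sqrt{\log n}$, and with a budget $N\le n$ such that $N/(n^\gamma\log^7n)\to\infty$. Then for every $z>0$ the interval
\[
20\log_{10}\{\hat a(I_n)/\hat a(I_n^c)\}\pm z\,\hat\omega_n
\]
covers $\SNR$ with probability tending to $P(|N(0,1)|\le z)$. Conversely, a scheme that estimates $\SNR$ with error $O_p(n^{-\gamma/2})$, uniformly over the Gaussian models in $\mathcal P$ with exponent $\gamma$, must have $\liminf N/n^\gamma>0$.
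\end{corollary}

\section{Conclusions and final remarks}\label{sec:conclusions}

When entries can be chosen freely, measuring the power in frequency bands is about as hard as estimating the probabilities of intervals from an independent sample of the same size. One design achieves this for all bounded records, and for Gaussian series with a noise floor adaptation gains at most logarithmic factors over it.

The results have limits. The upper bound in Theorem~\ref{th:band} is scaled by the total power and the lower bound by the floor $\kappa$, so they match only when the ratio of the two is bounded. The comparison with independent draws is not an equivalence of experiments in Le Cam's sense, and Remark~\ref{rem:RS} shows that it cannot be one over all spectra. The constants and logarithms in Theorem~\ref{th:design} are not optimized, and we make no claim about performance at particular sample sizes. Theorem~\ref{th:oracle} counts entries read, not the cost of the minimization. Section~\ref{sec:snr} takes $\alpha$ as known, and Theorem~\ref{th:law} excludes $\gamma=1$, where the estimated noise power also contributes to the limit law.

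\bigskip
\begin{center}
\textbf{\Large Appendix}
\end{center}

We repeatedly use Le Cam's two-point argument in the following form. Total variation is bounded by $H$. If two laws are within total variation $1/2$ and their parameters are at distance $D$, then every estimator has error at least $D/2$, with probability at least $1/4$, under one of them.

\paragraph{Proof of Theorem~\ref{th:design}.}
Fix a band $I$ and put $M=2^J$. Summing a geometric series gives $|\chi_I(u)|\le1/\max(1,2|u|)=\Lambda q(u)$. Hence $|X_l|\le1$. Since $(\Pi_Iy)_t=\sum_u\chi_I(u)y_{t-u}$, the $X_l$ are i.i.d.\ given the center $T$, with mean $z=(\Pi_Iy)_T/(A\Lambda)$. By Parseval's identity,
\[
\mu:=\ex|z|^2=\mu_y(I)/(A\Lambda)^2 .
\]
For $0\le j\le J$ let $Z_j$ be the mean of $2^j$ such variables, and put $V_j=(|Z_j|-\tau_j)_+^2$. Then $V_0=0$, because $\tau_0>1$. Hoeffding's inequality for the real and imaginary parts gives
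\[
P(|Z_j-z|>\tau_j\mid T)\le4\exp(-2^j\tau_j^2/4)=4e^{-2J}\le4M^{-2}.
\]
Outside this event $|z|-2\tau_j\le\sqrt{V_j}\le|z|$, and so $0\le|z|^2-V_j\le4\tau_j|z|$. In all cases $|V_j-|z|^2|\le1$. Therefore
\begin{equation}\label{eq:level}
\ex(V_j-|z|^2)^2\le128J2^{-j}\mu+4M^{-2}.
\end{equation}
In a cluster of level $j$ we have $\Delta=V_j-V_{j-1}$, so $\ex\Delta^2\le768J2^{-j}\mu+16M^{-2}$. The clusters are independent and level $j$ has $2^{J-j}$ of them. Hence
\[
\var E_r\le768J^2\mu/M+32M^{-2}.
\]
The expectations telescope to $\ex E_r=\ex V_J$, so the squared bias is bounded by the right side of \eqref{eq:level} with $j=J$. Thus $\ex(E_r-\mu)^2\le896J^2\mu/M+36M^{-2}$. By Markov's inequality, with probability at least $3/4$,
\[
|(E_r)_+-\mu|\le60J\sqrt{\mu/M}+12/M .
\]
If $x,u,v\ge0$ and $|x-\mu|\le u\sqrt\mu+v^2$, then $D=|\sqrt x-\sqrt\mu|$ is at most $u+v$. Indeed, $\sqrt x+\sqrt\mu\ge\max(D,\sqrt\mu)$ gives $D\le u+v^2/D$ when $D>0$. So $|\sqrt{(E_r)_+}-\sqrt\mu|\le64J/\sqrt M$ with probability at least $3/4$. By Hoeffding's inequality, the median of $R$ independent repetitions violates this bound with probability at most $e^{-R/8}\le\delta/n^2$.

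Both $\hat a(I)$ and $a_y(I)$ depend on $I$ only through $\{k:k/n\in I\}$, and there are at most $n^2$ such sets. A union bound completes the proof. \qed

\paragraph{Proof of Theorem~\ref{th:info}.}
The law of the seed does not depend on the model, so we may condition on it. The times are then functions $t_j(x_1,\dots,x_{j-1})$ of the values $x=(x_1,\dots,x_N)$ read. Let $\Sigma=\Sigma_\theta(x)$ be the matrix with entries $\int e_{t_i-t_j}f_\theta$. Splitting according to the finitely many possible sequences of times shows that $x$ has density
\begin{equation}\label{eq:density}
\pi_\theta(x)=(2\pi)^{-N/2}(\det\Sigma)^{-1/2}\exp(-x^\top\Sigma^{-1}x/2).
\end{equation}
For fixed $x$ the times do not depend on $\theta$. The score is therefore
\[
S=\tfrac12\big\{x^\top\Sigma^{-1}\dot\Sigma\Sigma^{-1}x-\tr(\Sigma^{-1}\dot\Sigma)\big\}.
\]

\emph{Step 1: innovations.} Fix $\theta$, drop it from the notation, and put $h=\dot f/f$ and $\ip pq=\int p\bar qf$. Gram--Schmidt orthonormalization of $e_{t_1},\dots,e_{t_N}$ in $L^2(f)$ gives $p_j=\sum_{i\le j}F_{ji}e_{t_i}$. The matrix $F$ is real and lower triangular, with positive diagonal, and $F^\top F=\Sigma^{-1}$. Its $j$th row, and hence $p_j$, is measurable with respect to $\mathcal F_{j-1}=\sigma(x_1,\dots,x_{j-1})$. Put $\xi=Fx$. Then \eqref{eq:density} factorizes as $\prod_jF_{jj}(2\pi)^{-1/2}e^{-\xi_j^2/2}$, so $\xi_j$ is standard normal given $\mathcal F_{j-1}$.

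We have $hp_j\in L^2(f)$, since $p_j$ is bounded. The numbers $\ip{hp_i}{p_j}=(F\dot\Sigma F^\top)_{ij}$ are real, symmetric in $i,j$, and take finitely many values. Define the martingale $V_j=\sum_{i\le j}\xi_ip_i$. Then
\[
S=\frac12\sum_{i,j}(\xi_i\xi_j-\delta_{ij})\ip{hp_i}{p_j}
=\sum_j\Big\{\xi_j\ip{hV_{j-1}}{p_j}+\frac{\xi_j^2-1}2\ip{hp_j}{p_j}\Big\}.
\]
The summands are martingale differences, so
\[
\mathcal I=\sum_j\ex\Big\{\ip{hV_{j-1}}{p_j}^2+\tfrac12\ip{hp_j}{p_j}^2\Big\}\le\sum_j\ex\ip{hV_j}{p_j}^2 .
\]

\emph{Step 2: passing to the terminal value.} For $i>j$ the number $\ip{hp_i}{p_j}$ is $\mathcal F_{i-1}$-measurable. Hence $\ip{hV_j}{p_j}=\ex\{\ip{hV_N}{p_j}\mid\mathcal F_j\}$. The $p_j$ are orthonormal on every sample path. The inequalities of Jensen and Bessel now give
\[
\mathcal I\le\ex\sum_j\ip{hV_N}{p_j}^2\le\ex\int h^2|V_N|^2f
=\int\frac{\dot f^2}{f}\,\ex\sum_j|p_j|^2 .
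\]
The last equality is the orthogonality of the increments of $V_j(\lambda)$ for each $\lambda$.

\emph{Step 3: a pathwise bound.} The sum $\sum_j|p_j(\lambda)|^2$ is the maximum of $|p(\lambda)|^2$ over $p$ in the complex span of $e_{t_1},\dots,e_{t_N}$ with $\int|p|^2f=1$. Such a $p$ has at most $N$ terms, so $|p(\lambda)|^2\le N\int|p|^2\le N/\kappa$. Also $p(\lambda)=\int p(u)D_n(\lambda-u)du$, so $|p(\lambda)|^2\le\int|D_n(\lambda-u)|^2/f(u)\,du$ by Cauchy--Schwarz. Thus $\sum_j|p_j|^2\le\Omega_f$, which proves \eqref{eq:info}.

For \eqref{eq:hell}, take $\sqrt{f_\theta}=(1-\theta)\sqrt f+\theta\sqrt g$ with $0\le\theta\le1$. Then $f_\theta\ge f\wedge g$ and $\dot f_\theta^2/f_\theta=4(\sqrt f-\sqrt g)^2$. Since $\partial_\theta\sqrt{\pi_\theta}=\frac12S\sqrt{\pi_\theta}$, Minkowski's inequality gives $H(\pi_0,\pi_1)\le\frac12\int_0^1\sqrt{\mathcal I(\theta)}\,d\theta$. Apply \eqref{eq:info}, square, and average over the seed. \qed

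\medskip
The next lemma compares the spectrum of a record with that of its model.

\begin{lemma}\label{lem:record}
Let $\{\eps_t\}$ be centered and stationary with spectral density $f$, and let $I$ be a nonempty band.
\begin{enumerate}
\item[(a)] The covariance matrix $\Gamma_I$ of $(\hat\eps_k)_{k/n\in I}$ has operator norm at most $C\rho_f(I)\log n$.
\item[(b)] $|\ex\mu_\eps(I)-\mu_f(I)|\le C\rho_f(I)$.
\item[(c)] If the series is Gaussian, then with probability at least $1-\delta$ all bands satisfy $|a_\eps(I)-a_f(I)|\le C\sqrt{\rho_f(I)}\log(n/\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|D_n(u)|\le2n/(1+n|u|)$ and
\[
\ex\hat\eps_k\overline{\hat\eps_l}=n^{-2}\int D_n(u-k/n)\overline{D_n(u-l/n)}f(u)\,du .
\]
Since $n^{-1}\sum_l|D_n(u-l/n)|\le C\log n$, each absolute row sum of the Hermitian matrix $\Gamma_I$ is at most $C\rho_f(I)\log n$. This gives (a).

Next, $\ex\mu_\eps(I)=\int\ell_If$, where $\ell_I(u)=n^{-2}\sum_{k/n\in I}|D_n(u-k/n)|^2$, and $\ell_I+\ell_{I^c}=1$. This settles (b) for $I=\T$. Otherwise $|\ell_I(u)-1_I(u)|$ is the sum over the frequencies that lie on the other side of $\partial I$ from $u$. It is therefore at most $C/\{1+n\operatorname{dist}(u,\partial I)\}$. Integrating against $f$ gives (b), because the integral that defines $\rho_f$ is continuous in $\lambda$.

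In the Gaussian case $a_\eps(I)$ is a Lipschitz function of a standard normal vector, with constant $L=\|\Gamma_I\|^{1/2}$. Such a function has variance at most $L^2$, and deviates from its mean by more than $Lx$ with probability at most $2e^{-x^2/2}$ \citep[Theorems 3.20 and 5.6]{BLM}. A union bound over at most $n^2$ sets of frequencies gives, with probability at least $1-\delta$ and for all $I$,
\[
\big|a_\eps(I)-\sqrt{\ex\mu_\eps(I)}\big|\le C\{\|\Gamma_I\|\log(n/\delta)\}^{1/2}.
\]
Combine this with (a), (b) and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:band}.}
(i) The record is bounded by $A$ with probability at least $1-\delta$. Apply Theorem~\ref{th:design} conditionally on the record, and then Lemma~\ref{lem:record}(c).

(ii) Let $\Omega=\sup_I\Omega_f$ and choose $\theta>0$ with $\theta a_f(I)=\frac13\Omega^{-1/2}$. Put $g=(1+\theta)^2f$ on $I\cup(-I)$ and $g=f$ elsewhere. Then $f\wedge g=f$ and $\Omega_f$ is even, so \eqref{eq:hell} gives $H^2(Q_f,Q_g)\le2\theta^2\mu_f(I)\Omega=2/9<1/4$. The two amplitudes differ by $\frac13\Omega^{-1/2}$, and the two-point argument applies. \qed

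\paragraph{Proof of Theorem~\ref{th:oracle}.}
The triangle inequality in $L^2(I)$ gives $d(a_f,a_g)\le H(f,g)$ for all $f,g$. We claim that for $g,g'\in\mathcal G$,
\begin{equation}\label{eq:reverse}
H^2(g,g')\le4d^2(a_g,a_{g'})+2\cdot4^{-J}.
\end{equation}
The sets $B_j=\{g'<(1-2^{-j})^2g\}$, $0\le j\le J$, increase from $B_0=\emptyset$. Each $B_j\setminus B_{j-1}$ is a union of at most $2\nu$ disjoint bands. On such a band $I$ we have $2^{-j}\sqrt g<\sqrt g-\sqrt{g'}\le2^{1-j}\sqrt g$. Hence $a_g(I)-a_{g'}(I)\ge2^{-j}a_g(I)$, and
\[
\int_I(\sqrt g-\sqrt{g'})^2\le4^{1-j}\mu_g(I)\le4\{a_g(I)-a_{g'}(I)\}^2 .
\]
Exchanging $g$ and $g'$, we obtain at most $4\nu J$ disjoint bands in all. Outside them $(\sqrt g-\sqrt{g'})^2\le4^{-J}(g+g')$. This proves \eqref{eq:reverse}.

On the event of Theorem~\ref{th:band}(i), all bands satisfy $|\hat a(I)-a_f(I)|\le\eta_*$, where $\eta_*=\eta+C\sqrt{\rho_f(\T)}\log(n/\delta)$. So $d(\hat a,a_f)\le2\sqrt{\nu J}\eta_*$. For any $g\in\mathcal G$,
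\[
d(a_{\hat g},a_g)\le2d(\hat a,a_g)+\eta\le2H(f,g)+4\sqrt{\nu J}\eta_*+\eta .
\]
Now use $H(\hat g,f)\le H(\hat g,g)+H(g,f)$, inequality \eqref{eq:reverse}, and $2^{-J}\le\eta$. \qed

\medskip
In the remaining proofs all bounds, including $O_p$ and $o_p$ terms, are uniform over $\mathcal P$. Suppose that a finite vector $W=F\zeta$ is linear in the innovations and has covariance matrix $\Gamma$. With $G=F^\top F$, expanding the fourth moment gives
\begin{equation}\label{eq:quad}
\var|W|^2=2\|G\|_{\mathrm F}^2+(\ex\zeta_0^4-3)\sum_jG_{jj}^2\le B\|\Gamma\|_{\mathrm F}^2 ,
\end{equation}
because $F^\top F$ and $\Gamma=FF^\top$ have the same Frobenius norm.

\begin{lemma}\label{lem:block}
If $KL\le n$, then
\[
\Big\|\frac{T(L,K,m)}{c_f\Psi_\gamma(\phi)L^{-\gamma}}-1\Big\|_{L^2}
\le C\Big\{L^{-\alpha}+K^{-1/2}\Big(1+\frac{L^\gamma}m\Big)+L^\gamma\Big(\frac Ln\Big)^2\Big\}.
\]
\end{lemma}

\begin{proof}
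Let $W_k=L^{-1}\sum_{t=1}^L\phi(t/L)Y_{(k-1)L+t}$, and write $W_k=W_k^s+W_k^\eps$ for its signal and noise parts. Then $\ex(T\mid Y)=K^{-1}\sum_kW_k^2$. Note that $\Psi_\gamma(\phi)$ is bounded away from $0$ and $\infty$.

\emph{Noise.} Put $\phi_L=L^{-1}\sum_t\phi(t/L)e_t$. The antisymmetry of $\phi$ gives $\phi_L(0)=0$, and Poisson summation gives $\phi_L(\lambda)=\sum_{r\in\Z}\tilde\phi(L(\lambda+r))$. Since $\tilde\phi$ decreases faster than any power, we have for $\lambda\in[-1/2,1/2]$
\[
\phi_L(\lambda)=\tilde\phi(L\lambda)+O(L^{-1-\alpha}),\qquad
|\phi_L(\lambda)|\le C\min\{L|\lambda|,(L|\lambda|)^{-2}\}.
\]
The first relation and \ref{A:noise} yield
\[
\ex(W_k^\eps)^2=\int|\phi_L|^2f=c_fL^{-\gamma}\{\Psi_\gamma(\phi)+O(L^{-\alpha})\}.
\]
The sequence $(W_k^\eps)$ is stationary. Its spectral density at $u$ is $L^{-1}\sum|\phi_L(\lambda)|^2f(\lambda)$, where the sum is over $\lambda\in\T$ with $L\lambda=u$ modulo one. By the second relation this is at most
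\[
CL^{-\gamma}\sum_{r\in\Z}\min(|u+r|^2,|u+r|^{-4})\,|u+r|^{\gamma-1}\le CL^{-\gamma},
\]
where $|\cdot|$ is here the ordinary absolute value. So the covariance matrix $\Gamma$ of $W_1^\eps,\dots,W_K^\eps$ has operator norm at most $CL^{-\gamma}$. By \eqref{eq:quad}, $K^{-1}\sum_k(W_k^\eps)^2$ has standard deviation at most $CK^{-1/2}L^{-\gamma}$.

\emph{Signal.} Since $\phi_L(0)=0$, we have $|W_k^s|\le BL/n$. The cross term $2K^{-1}\sum_kW_k^sW_k^\eps$ is centered, with standard deviation at most $C(L/n)(L^{-\gamma}/K)^{1/2}$. The signal therefore contributes at most $C\{(L/n)^2+L^{-\gamma}/K\}$ in $L^2$.

\emph{Sampling.} Given $Y$, the variables $U_k,U_k'$ are all independent. They have mean $W_k$ and variance at most $v_k/m$, where $v_k$ is the mean of $Y_t^2$ over block $k$. Hence
\[
\var(T\mid Y)\le K^{-2}\sum_k(W_k^4+2v_k^2/m^2).
\]
By \eqref{eq:quad} in dimension one, $\ex W_k^4\le C\{L^{-2\gamma}+(L/n)^4\}$ and $\ex v_k^2\le C$. Thus $T-\ex(T\mid Y)$ has $L^2$ norm at most $CK^{-1/2}\{L^{-\gamma}+(L/n)^2+1/m\}$. Adding the three contributions proves the lemma.
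\end{proof}

\begin{lemma}\label{lem:pair}
Let $1/n\le w\le1/2$ and $|\Delta|\le\min(\alpha w^\alpha,\gamma_-/2)$, and suppose that $\gamma$ and $\gamma+\Delta$ lie in $[\gamma_-,\gamma_+]$. Consider the two Gaussian models with signal $s(x)=2x-1$ and spectral densities
\[
f(\lambda)=|\lambda|^{\gamma-1},\qquad g(\lambda)=|\lambda|^{\gamma-1}\min(1,|\lambda|/w)^\Delta .
\]
Both belong to $\mathcal P$. The second has exponent $\gamma+\Delta$ and $c_g=w^{-\Delta}$. For every scheme with budget $N$, the squared Hellinger distance between the laws of the transcript is at most $C\Delta^2\min(Nw^\gamma,nw)$.
\end{lemma}

\begin{proof}
The signal satisfies \ref{A:signal}, and $|\log c_g|\le\alpha w^\alpha|\log w|\le1/e$. The ratio $g(\lambda)/(c_g|\lambda|^{\gamma+\Delta-1})$ equals $1$ for $|\lambda|\le w$. For $x=|\lambda|/w>1$ it equals $x^{-\Delta}$, and the convexity of $u\mapsto x^u$ gives
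\[
|x^{-\Delta}-1|\le x^{|\Delta|}-1\le(|\Delta|/\alpha)x^\alpha\le|\lambda|^\alpha .
\]
A Gaussian series with a spectral density is a two-sided linear process, so \ref{A:noise} holds.

The common signal can be subtracted from the values read, so \eqref{eq:hell} applies. The two densities differ only for $|\lambda|\le w$, and
\[
H^2(f,g)=2w^\gamma\int_0^1x^{\gamma-1}(x^{\Delta/2}-1)^2dx\le C\Delta^2w^\gamma .
\]
Both are nonincreasing in $|\lambda|$, so $(f\wedge g)(u)\ge(|u|\vee w)^{\gamma-1}\ge1$. For $|\lambda|\le w$ this gives $1/(f\wedge g)(u)\le w^{1-\gamma}+|u-\lambda|^{1-\gamma}$. Moreover,
\[
\int|D_n(v)|^2|v|^{1-\gamma}dv\le Cn^\gamma\le Cnw^{1-\gamma}.
\]
Hence $\Omega_{f\wedge g}(\lambda)\le C\min(N,nw^{1-\gamma})$ for $|\lambda|\le w$, and \eqref{eq:hell} gives the result.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:memory}.}
(i) With the choice \eqref{eq:tuning}, one stage reads at most
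\[
4Km\le16L^{2\alpha+\bar\gamma}\le16\cdot200^{-2/3}N\le N/2
\]
entries. Also $2KL\le4L^{2\alpha+1}\le n$. Hence $2L/n\le L^{-2\alpha}$, and $L^\gamma(2L/n)^2\le L^{1-4\alpha}\le L^{-\alpha}$ because $\alpha\ge1/3$. Let $\bar\gamma$ be deterministic and bounded, with $L^{\gamma-\bar\gamma}\le C$. Lemma~\ref{lem:block}, applied at $L$ and $2L$, gives relative errors $O_p(L^{-\alpha})$ for both statistics. Since $\Psi_\gamma(\phi)$ is positive and continuous in $\gamma$, and $L^{-\alpha}\log L\to0$, we obtain
\begin{equation}\label{eq:stage}
\hat\gamma-\gamma=O_p(L^{-\alpha}),\qquad\hat c/c_f=1+o_p(1).
\end{equation}
In the first stage $\bar\gamma=1$ and $L\asymp N^{1/(2\alpha+1)}$, so the error is $o_p(1/\log N)$. With probability tending to one, the second guess is therefore one of the at most five multiples of $1/\log N$ within $2/\log N$ of $\gamma$. For each of these deterministic values, $L^{\gamma-\bar\gamma}\le C$ and $L^{-\alpha}\asymp r(\gamma)$. A union bound over them in \eqref{eq:stage} proves (i). No independence between the stages is needed.

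(ii) Apply Lemma~\ref{lem:pair} with $w=\max(N^{-1/(2\alpha+\gamma)},n^{-1/(2\alpha+1)})$ and $|\Delta|=c_0w^\alpha$, choosing the sign so that $\gamma+\Delta\in[\gamma_-,\gamma_+]$. Then $\Delta^2\min(Nw^\gamma,nw)\le c_0^2$ and $r(\gamma)/2\le w^\alpha\le r(\gamma)$. For small $c_0$ the two-point argument applies. \qed

\begin{lemma}\label{lem:clt}
Let $\gamma_+<1$. Then $\omega_n\asymp n^{-\gamma/2}$, and $\sup_x|G_n(x)-\Phi(x/\omega_n)|\to0$ uniformly over $\mathcal P$, where $\Phi$ is the standard normal distribution function.
\end{lemma}

\begin{proof}
The bound $|\tilde v|\le\|v\|_2$ and Plancherel's identity give, for $\gamma\in[\gamma_-,\gamma_+]$,
\begin{equation}\label{eq:Psi}
\Psi_\gamma(v)+|\partial_\gamma\Psi_\gamma(v)|\le C\|v\|_2^2 .
\end{equation}
As $\Psi_\gamma^{1/2}$ is a norm, $\Psi_\gamma(v)$ is uniformly continuous in $(\gamma,v)$ on bounded subsets of $L^2[0,1]$. The signals in \ref{A:signal} form a compact set not containing $0$. Hence $\Psi_\gamma(s)\asymp1$ and $\omega_n\asymp n^{-\gamma/2}$.

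Write $s_t=s(t/n)$, $\ip xy_n=n^{-1}\sum_tx_ty_t$, $\Pi=\Pi_{I_n}$ and $S_n=\sum_ts_te_t$. Summation by parts gives $|S_n(\lambda)|\le C\min(n,1/|\lambda|)$.

\emph{Remainder terms.} First,
\[
\|s-\Pi s\|_n^2\le C/(nb_n)=o(n^{-\gamma/2}),\qquad\|s\|_n^2=P_s+O(1/n).
\]
By rearrangement, $\rho_f(\T)\le C\int|u|^{\gamma-1}(1+n|u|)^{-1}du\le Cn^{-\gamma}$. Parts (b) and (a) of Lemma~\ref{lem:record} then give
\[
\ex\|\Pi\eps\|_n^2\le C(b_n^\gamma+n^{-\gamma})=o(n^{-\gamma/2}),\qquad
\var\ip{s-\Pi s}\eps_n\le\frac{Cn^{-\gamma}\log n}{nb_n}=o(n^{-\gamma}).
\]
Split the covariance matrix of $\eps_1,\dots,\eps_n$ into the Toeplitz matrices of $f1_{I_n}$ and $f1_{I_n^c}$. The Frobenius norm of the first is at most its trace, which is at most $Cnb_n^\gamma$. The squared Frobenius norm of the second is at most $n\int_{I_n^c}f^2\le Cnb_n^{\gamma-1}$. By \eqref{eq:quad},
\[
\var\|\eps\|_n^2\le Cn^{-\gamma}\{(\log n)^{-2\gamma}+(nb_n)^{\gamma-1}\}=o(n^{-\gamma}).
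\]
Expanding $\|\Pi Y\|_n^2$ and $\|Y-\Pi Y\|_n^2$, we obtain
\begin{equation}\label{eq:powers}
\mu_Y(I_n)=P_s+2\ip s\eps_n+o_p(n^{-\gamma/2}),\qquad
\mu_Y(I_n^c)=\sigma^2+o_p(n^{-\gamma/2}).
\end{equation}

\emph{Linear term.} The substitution $u=n\lambda$ gives
\[
\var\ip s\eps_n=c_fn^{-\gamma}\int_{-n/2}^{n/2}\Big|\frac{S_n(u/n)}n\Big|^2|u|^{\gamma-1}\{1+O(|u/n|^\alpha)\}\,du .
\]
The integrand is at most $C\min(|u|^{\gamma_--1},u^{-2})$. Also $S_n(u/n)/n\to\tilde s(u)$, uniformly over \ref{A:signal} and over bounded sets of $u$. So the variance is $c_fn^{-\gamma}\{\Psi_\gamma(s)+o(1)\}$.

Next, $n\ip s\eps_n=\sum_j\beta_j\zeta_j$, where the $\beta_j$ are the Fourier coefficients of a function with modulus $|S_n|\sqrt f$. Thus
\[
\max_j|\beta_j|\le\int|S_n|\sqrt f\le Cn^{(1-\gamma)/2},\qquad
\Big(\sum_j\beta_j^2\Big)^{1/2}\asymp n^{1-\gamma/2}.
\]
By the Berry--Esseen theorem, the standardized sum is within $Cn^{-1/2}$ of $\Phi$ in Kolmogorov distance. Finally, $P_s$ and $\sigma^2$ are bounded away from zero, so \eqref{eq:powers} gives
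\[
\SNR_n(I_n)-\SNR=\frac{20}{\log10}\,\frac{\ip s\eps_n}{P_s}+o_p(n^{-\gamma/2}).
\]
The lemma follows.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:law}.}
Assume \eqref{eq:threshold}, and spend half of the budget on the two-stage scheme. Since $r(\gamma)\le r(\gamma_+)=o(1/\log n)$, Theorem~\ref{th:memory} gives
\[
\hat c\,n^{-\hat\gamma}=c_f\,n^{-\gamma}\{1+o_p(1)\}.
\]
For the other half, split $(0,1]$ into $k=\lfloor\sqrt{N/2}\rfloor$ equal cells. On each cell let $\hat s$ be the mean of $k$ entries drawn uniformly from that cell. The mean of $\ell$ consecutive noise values has variance $\ell^{-2}\int|D_\ell|^2f\le C\ell^{-\gamma}$. Therefore
\[
\ex\|\hat s-s\|_2^2\le C\{k^{-2}+k^{-1}+(n/k)^{-\gamma}\}\to0 .
\]
Let $\hat\omega_n$ be \eqref{eq:omega} evaluated at $(|\hat c|,\hat\gamma,\hat s)$. By \eqref{eq:Psi}, $\hat\omega_n/\omega_n=1+o_p(1)$. Lemma~\ref{lem:clt} now proves sufficiency.

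If \eqref{eq:threshold} fails, then $N\le C_0(\log n)^{2+\gamma_+/\alpha}$ along a subsequence. Apply Lemma~\ref{lem:pair} with
\[
\gamma=\gamma_+,\qquad w=(\log n)^{-1/\alpha},\qquad\Delta=-a/\log n,
\]
where $0<a\le\alpha$ is fixed. Then $\Delta^2Nw^\gamma\le a^2C_0$. For small $a$, the two laws of the transcript are within Hellinger distance $1/2$ for every scheme. On the other hand, $c_g\to1$ and $n^{-\Delta}=e^a$, so the ratio of the two values of $\omega_n^2$ tends to $e^a$. By Lemma~\ref{lem:clt}, the Kolmogorov distance between the two functions $G_n$ tends to the distance between $N(0,1)$ and $N(0,e^a)$, which is positive. The two-point argument rules out uniform consistency. \qed

\paragraph{Proof of Corollary~\ref{cor:ci}.}
The record is bounded by $A$ with probability tending to one, and \eqref{eq:eta} gives $\eta=o(n^{-\gamma/2})$. By \eqref{eq:powers}, both amplitudes converge in probability to positive limits. Theorem~\ref{th:design} therefore shows that the center of the interval is $\SNR_n(I_n)+o_p(\omega_n)$. The coverage follows from Lemma~\ref{lem:clt} and $\hat\omega_n/\omega_n=1+o_p(1)$.

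For the converse, take $f=|\lambda|^{\gamma-1}\ge1$ and the signals $s(x)=2x-1$ and $(1+\theta)s$, with $\theta=1/(2\sqrt N)$. Both satisfy \ref{A:signal}, and their SNRs differ by at least $cN^{-1/2}$. Let $F$ and $\Sigma$ be as in the proof of Theorem~\ref{th:info}, and let $v$ be the vector of values of $s$ at the times read. Given the past, the $j$th value read is normal under both models, with the same variance and with means $\theta|(Fv)_j|$ standard deviations apart. By the chain rule, the Kullback--Leibler divergence between the laws of the transcript is
\[
\tfrac12\theta^2\ex\,v^\top\Sigma^{-1}v\le\tfrac12\theta^2N=\tfrac18 .
\]
Pinsker's inequality and the two-point argument force an error of at least $cN^{-1/2}$ with probability at least $1/4$. An error $O_p(n^{-\gamma/2})$ therefore requires $\liminf N/n^\gamma>0$. \qed

\begin{thebibliography}{99}

\bibitem[Abry and Veitch(1998)]{AV}
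Abry, P. and D. Veitch (1998). Wavelet analysis of long-range-dependent traffic. \emph{IEEE Transactions on Information Theory} 44, 2--15.

\bibitem[Bai and Taqqu(2017)]{BT}
Bai, S. and M.~S. Taqqu (2017). On the validity of resampling methods under long memory. \emph{Annals of Statistics} 45, 2365--2399.

\bibitem[Baraud et~al.(2017)]{BBS}
Baraud, Y., L. Birg\'e, and M. Sart (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Inventiones Mathematicae} 207, 425--517.

\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Castro et~al.(2014)]{CLS}
Castro, R.~M., G. Lugosi, and P.-A. Savalle (2014). Detection of correlations with adaptive sensing. \emph{IEEE Transactions on Information Theory} 60. arXiv:1311.5366.

\bibitem[Cevher et~al.(2017)]{CKSZ}
Cevher, V., M. Kapralov, J. Scarlett, and A. Zandieh (2017). An adaptive sublinear-time block sparse Fourier transform. \emph{Proceedings of STOC}. arXiv:1702.01286.

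\bibitem[Chan et~al.(2014)]{CDSS}
Chan, S.-O., I. Diakonikolas, R.~A. Servedio, and X. Sun (2014). Efficient density estimation via piecewise polynomial approximation. \emph{Proceedings of STOC}.

\bibitem[Compton and Valiant(2025)]{CV}
Compton, S. and G. Valiant (2025). Attainability of two-point testing rates for finite-sample location estimation. Preprint.

\bibitem[Eldar et~al.(2020)]{ELMM}
Eldar, Y.~C., J. Li, C. Musco, and C. Musco (2020). Sample efficient Toeplitz covariance estimation. \emph{Proceedings of SODA}. arXiv:1905.05643.

\bibitem[Gilbert et~al.(2002)]{GGIMS}
Gilbert, A.~C., S. Guha, P. Indyk, S. Muthukrishnan, and M. Strauss (2002). Near-optimal sparse Fourier representations via sampling. \emph{Proceedings of STOC}.

\bibitem[Giles(2008)]{Giles}
Giles, M.~B. (2008). Multilevel Monte Carlo path simulation. \emph{Operations Research} 56, 607--617.

\bibitem[Giordano and Coretto(2020)]{GC}
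Giordano, F. and P. Coretto (2020). A Monte Carlo subsampling method for estimating the distribution of signal-to-noise ratio statistics in nonparametric time series regression models. \emph{Statistical Methods \& Applications} 29, 483--514. arXiv:1711.01762.

\bibitem[Giraitis et~al.(1997)]{GRS}
Giraitis, L., P.~M. Robinson, and A. Samarov (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. \emph{Journal of Time Series Analysis} 18, 49--60.

\bibitem[Goldreich(2017)]{Goldreich}
Goldreich, O. (2017). \emph{Introduction to Property Testing}. Cambridge University Press.

\bibitem[Golubev et~al.(2010)]{GNZ}
Golubev, G.~K., M. Nussbaum, and H.~H. Zhou (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. \emph{Annals of Statistics} 38, 181--214.

\bibitem[Kaiser(1986)]{Kaiser}
Kaiser, N. (1986). A sparse-sampling strategy for the estimation of large-scale clustering from redshift surveys. \emph{Monthly Notices of the Royal Astronomical Society} 219, 785--790.

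\bibitem[Ng et~al.(2016)]{Ng}
Ng, S., S.~Z. Ang, T.~A. Wheatley, H. Yonezawa, A. Furusawa, E.~H. Huntington, and M. Tsang (2016). Spectrum analysis with quantum dynamical systems. \emph{Physical Review A} 93, 042121. arXiv:1603.02137.

\bibitem[Pensia et~al.(2024)]{PJL}
Pensia, A., V. Jog, and P.-L. Loh (2024). Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. \emph{IEEE Transactions on Information Theory} 70.

\bibitem[Politis and Romano(1994)]{PR}
Politis, D.~N. and J.~P. Romano (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Annals of Statistics} 22, 2031--2050.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\end{thebibliography}

\end{document}
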